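\documentclass[review,number]{elsarticle}
\biboptions{sort&compress}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Memory of past games in the image matrix of stern-judging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under private information and assessment error, stern-judging is known to collapse: everyone is considered good with probability $1/2$, and the image matrix looks like noise. In this paper we ask how much of the past can still be read from one snapshot of that matrix. Each of $N$ players observes a game with probability $0<q<1$ and errs with probability $0<\mu<1/2$. An analyst sees $k$ rows of the matrix, where $k=N^{o(1)}$ grows faster than any power of $\log N$. We find a sharp horizon $L=(\log k)/(2\gamma)$, with an explicit constant $\gamma(q,\mu)$. For almost all $(q,\mu)$ and any $\tau<1$, a polynomial-time algorithm recovers the recipients and actions of a typical player's last $\tau L$ games as donor, in the right order. For $\tau>1$, no method can name the recipient $\tau L$ games back. If the whole matrix is seen, the horizon is of order $\log N$, again for almost all $(q,\mu)$. This memory is due to private information: for $q=1$ the horizon does not grow with $N$.
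\end{abstract}

\end{frontmatter}

\section{Introduction}

``What do you think of her?'' We ask such questions because opinions summarize behavior that we did not see. Indirect reciprocity rests on these summaries. Observers label donors as good or bad according to an assessment rule, and help is then directed to the good.

Stern-judging approves of helping the good and of refusing the bad, and disapproves of everything else \cite{Kandori92,Pacheco06}. It sustains cooperation when assessments are public \cite{Ohtsuki06}. When they are private, the state of the population is an image matrix, which lists everybody's opinion of everybody \cite{Uchida10}. Uchida and Sasaki \cite{Uchida13} found that missed games and assessment errors drive the proportion of good images to $1/2$, and they described the resulting matrix as ``totally disordered''.

Later studies refined this picture. Hilbe et al.\ \cite{Hilbe18} followed the spread of single disagreements. Fujimoto and Ohtsuki \cite{Fujimoto22} found that each individual is considered good by about half of the population. Murase and Hilbe \cite{Murase24} related the instability of the rule to the lack of correlation between two observers' opinions of the same person. With full observation and vanishing errors, the population instead splits into two camps \cite{Oishi13,Bae24}. These works describe present opinions. To our knowledge, it has not been asked whether the disordered matrix still tells us who did what to whom.

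In this paper we show that it does, and we calculate how far back the record goes. The opinions of $k$ observers about one person look like $k$ coin tosses. Their opinions about everybody, taken together, reveal about $(\log k)/(2\gamma)$ past games of that person. The constant is sharp when $k=N^{o(1)}$ exceeds every power of $\log N$. The reconstruction excludes a set of parameters of measure zero, while the impossibility result does not.

The closest mathematical work concerns pedigrees \cite{Thatte08}, because each new column of the image matrix has two ``parents''. Kim et al.\ \cite{Kim20} reconstruct most of a random pedigree, assuming a large alphabet, no mutation, separate generations and a rapidly growing population. They ask what can be done without these assumptions, and none of the four holds here. We borrow several ideas: the graphical construction of the noisy voter model \cite{Granovsky95}, linear estimators and information bounds on trees \cite{EKPS00}, and the recursive use of estimated ancestors in phylogeny \cite{Mossel04,Roch10}. The constant $\gamma$ is, up to sign, a free energy of the kind studied by Derrida and Spohn \cite{Derrida88}.

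We first set up the model and the ancestry of the image matrix. We then state and prove the results, and close with their meaning and their limits.

\section{The Model}

There are $N$ players. We write $\sigma_{ix}=+1$ if $x$ is good in the eyes of $i$, and $\sigma_{ix}=-1$ otherwise. Each player becomes a donor at rate $1$ and meets a uniformly chosen other player as recipient. We call such a game a \emph{donation}, whether or not help is given. The times, donors and recipients form the \emph{schedule}.

A donor $x$ helps a recipient $y$ (action $a=+1$) with probability $\pi_x(\sigma_{xy})$, and otherwise refuses ($a=-1$). The functions $\pi_x$ are arbitrary. The players of \cite{Uchida13} have $\pi_x(+1)=1-\epsilon$ and $\pi_x(-1)=0$, and unconditional cooperators and defectors are allowed as well.

Every player $i$, including $x$ and $y$, observes the game independently with probability $q$. (In \cite{Uchida13} the number of observers is fixed at $qN$; we use independent observation, as in \cite{Murase24}.) An observer sets
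\begin{equation}\label{rule}
\sigma'_{ix}=a\,\sigma_{iy}
\end{equation}
with probability $1-\mu$, and adopts the opposite value with probability $\mu$. The parameters $0<q\le1$ and $0<\mu<1/2$ are fixed, and we put
\[
p=1-q,\qquad \rho=q(1-2\mu),\qquad \lambda=2q\mu=1-p-\rho .
\]

The process starts from any matrix and runs for a fixed time of at least $T=(\log N)^2$. In particular, it may be at equilibrium. By the Markov property we may assume that the time is exactly $T$. A fixed set of $k$ players, the \emph{panel}, then report their rows. An analyst who knows $q$ and $\mu$ sees this \emph{snapshot} and nothing else. The \emph{age} of a game is the time from the game to the snapshot.

Throughout, $u$ is a uniformly random player and $N\to\infty$. An event has \emph{high} probability if it fails with probability $o(1)$, and \emph{overwhelming} probability if it fails with probability smaller than every power of $1/N$. All estimates are uniform in the initial matrix and the $\pi_x$.

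For $q<1$, we call $(q,\mu)$ \emph{non-resonant} if there is a constant $C$ such that
\begin{equation}\label{nonres}
|\rho^mp^n-1|\ge e^{-C(|m|+|n|)}\quad\text{for all integers }(m,n)\ne(0,0).
\end{equation}
This holds if $\log p/\log\rho$ is irrational and not a Liouville number, hence for almost all $(q,\mu)$. For rational parameters it holds unless some $\rho^mp^n$ with $(m,n)\ne(0,0)$ equals $1$, as one sees by bounding the denominator. The values $q=0.99$, $\mu=0.01$ simulated in \cite{Uchida13} are non-resonant.

\section{Image matrix}

Let $(x,n)$ stand for column $x$ during the period in which $x$ has exactly $n$ donations left before the snapshot. We call it a \emph{node} of \emph{level} $n$, and say that it is \emph{in use} during that period. Nodes of level $0$ are \emph{current}, and nodes in use at age $T$ are \emph{initial}.

A donation by $x$ to $y$ with action $a$ creates a node $(x,n)$ with two parents. One is $(x,n+1)$, joined to it by a \emph{vertical edge} of weight $p$. The other is the node of $y$ then in use, joined to it by a \emph{game edge} of weight $a\rho$. Edges point \emph{down}, from parent to child, and have the age of their game. The weight of a path is the product of its edge weights. The analyst knows the vertical edges in advance and has to find the game edges.

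In each row, every non-initial node independently receives a \emph{mark}: ``keep'', ``copy'' or ``reset'', with probabilities $p,\rho,\lambda$. It also receives an independent fair \emph{sign}. Its value in that row is, respectively, the value of the vertical parent, $a$ times the value of the game parent, or the sign. This reproduces Eq.~(\ref{rule}) with missed games and errors.

Following the marks upwards from a node gives its \emph{lineage} in that row, which ends at a reset or at an initial node. Nodes whose lineages end at the same place form a \emph{cluster}. When $i$ donates, $i$ \emph{consults} the lineage, in row $i$, of the recipient's node. Lineages depend only on the schedule and the marks. The actions depend on the signs only through those at the ends of consulted lineages.

\begin{lemma}\label{small}
With overwhelming probability, every player takes part in at most $3T$ games and donates at least $T/2$ times, every cluster has at most $T$ nodes, and all lineages of nodes in use at ages below $T/2$ end at resets.
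\end{lemma}

\begin{proof}
The first two claims are Poisson tail bounds. Suppose that $n$ nodes of a cluster are in use. Members are overwritten at rate $qn$ and copied at rate $\rho n$, so $n$ has drift $-\lambda n$. Therefore, at time $s$ after the cluster starts,
\begin{equation}\label{decay}
E[n]=e^{-\lambda s}.
\end{equation}
Games involving a member occur at rate at most $2n$. Each adds at most one node, and changes $n$ by at most $1$ with mean at most $-\lambda/2$. By Azuma's inequality the cluster exceeds $T$ nodes with probability at most $e^{-cT}$, for some $c>0$. A union bound gives the third claim. The last one fails with probability at most $N^2e^{-\lambda T/2}$.
\end{proof}

Near $u$ the schedule looks like a tree. In the \emph{tree schedule}, $u$ gives and receives donations at the times of two Poisson processes of rate $1$. Every partner is a new player with two further independent processes of this kind, and so on. We call these further games the player's \emph{own} games. The graph of nodes is then also a tree.

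An \emph{exploration} starts from $u$ and repeatedly \emph{opens} a player who has already been named. Opening reveals all the games of that player, with their partners and marks.

\begin{lemma}\label{tree}
Let $k\le N^{1/5}$, and let an exploration open at most $N^{1/5}$ players. It can be coupled with the same exploration of the tree schedule so that, with high probability, the two agree, no opened player is in the panel, and no lineage consulted by a panel member visits an opened player.
\end{lemma}

\begin{proof}
First open the panel and the players visited by the lineages that it consults. By Lemma~\ref{small} this names $O(kT^3)$ players, with high probability not including $u$. Now run the exploration. The unrevealed games are still Poisson. They can be matched with the tree schedule, and avoid the first set of players, unless a newly opened player has a further game with a named player or two games with the same player. Only $O(N^{1/5}T^3)$ players are ever named, so this has probability $O(N^{2/5}T^4/N)$.
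\end{proof}

For example, let $kT\le N^{1/5}$ and explore the $k$ panel lineages of $(u,0)$. With high probability they end at resets that are never consulted. So the panel's opinions of $u$ are, up to $o(1)$ in total variation, $k$ fair coins independent of all games and actions. This is the collapse found in \cite{Uchida13}.

The information lies in the correlations between columns. A path that first goes up and then goes down is a \emph{trek}; either part may be empty. For two nodes in a tree, let $G(\nu,\nu')$ be the weight of the path between them if it is a trek, and $0$ otherwise. Given the schedule, $|G(\nu,\nu')|$ is the probability that the two lineages meet.

We need two averages over the tree schedule. Consider the downward paths that start from a given player at a given time and span a time $s$. Let $n_{\rm v}$ and $n_{\rm g}$ count their vertical and game edges. At rate $1$ a path acquires a vertical edge, and at rate $1$ it sprouts a branch through a game edge. Hence
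\begin{equation}\label{count}
E\sum_{\rm paths}\xi^{n_{\rm v}}\eta^{n_{\rm g}}=e^{(\xi+\eta-1)s}.
\end{equation}
The same formula holds for upward paths, which split at rate $1$ into one branch of each kind. An upward path has two ways to turn down, each at rate $1$ and through a game edge: at a donation received, or at a donation given. So, for the node $\nu$ that a player uses at age $s$,
\begin{equation}\label{treks}
E\sum_{o\ \rm current}|G(\nu,o)|\le e^{-\lambda s}+\int_0^\infty e^{-\lambda s'}\,2\rho\, e^{-\lambda(s+s')}\,ds'\le \frac{e^{-\lambda s}}{\lambda}.
\end{equation}

\section{Results}

For $q<1$ define
\begin{equation}\label{gamma}
\psi(\theta)=1-p^{2\theta}-\rho^{2\theta},\qquad
\gamma=\max_{0<\theta\le1}\frac{\psi(\theta)}{\theta}>0,\qquad
L=\frac{\log k}{2\gamma}.
\end{equation}

\begin{theorem}\label{main}
Let $0<q<1$, $0<\mu<1/2$ and $\tau>0$. There is $\kappa=\kappa(q,\mu,\tau)>0$ such that the following hold if $k\le N^\kappa$ and $\log k/\log\log N\to\infty$.
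\begin{itemize}
\item[(a)] If $\tau<1$ and $(q,\mu)$ is non-resonant, an algorithm using polynomially many arithmetic operations finds from the snapshot, with high probability, the recipient and action of each of the last $\lfloor\tau L\rfloor$ donations of $u$, in order.
\item[(b)] If $\tau>1$, any estimator names the recipient of the $\lceil\tau L\rceil$-th last donation of $u$ with probability $o(1)$.
\end{itemize}
\end{theorem}

For $k=N^{o(1)}$ this applies to every $\tau\neq1$, so the horizon $L$ is sharp.

\begin{theorem}\label{whole}
Let $0<\mu<1/2$, and let the analyst see the whole matrix.
\begin{itemize}
\item[(a)] If $q<1$ and $(q,\mu)$ is non-resonant, the last $\lfloor c\log N\rfloor$ donations of $u$ can be recovered in the same sense, for some $c>0$.
\item[(b)] If $C>1/\lambda$ and $j=\lceil C\log N\rceil$, any estimator names the recipient of the $j$-th last donation of $u$ with probability $o(1)$.
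\item[(c)] If $q=1$, the conclusion of (b) holds for every $j=j(N)\le\log N$ that tends to infinity, however slowly.
\end{itemize}
\end{theorem}

We describe the algorithm, show that it adds no false edge near $u$, and show that it finds the required edges. We then turn to the impossibility statements.

\subsection{The algorithm}

Fix $\tau<\tau'<1$ and put
\[
t=\tau'L,\qquad \delta=(1-\tau')/8,\qquad Z_0=k^{-1/2+2\delta},\qquad K=\lceil e^t\rceil,
\]
so that $e^{-\gamma t}=Z_0k^{2\delta}$. Let $M=t/R$, $\ell=\lceil C_1\log k\rceil$ and $D=C_2\ell$. The integer constants $R,C_1,C_2$ are chosen large, in this order, and then $\kappa$ is chosen small. Let
\[
{\cal V}=\{\pm\rho^mp^n:\ m\in\{1,2\},\ 0\le n\le60M\}.
\]
A number $\pm\rho^mp^n$ with $m,n\ge0$ that lies within $|g|/2$ of some $g\in\cal V$ has exponents $O(M)$. By Eq.~(\ref{nonres}), it either equals $g$ or differs from $g$ by at least $e^{-O(M)}$. Hence, for large $R$:
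\begin{itemize}
\item[(S)] Every $g\in\cal V$ is farther than $2k^{-\delta}$ from $0$, from $g/p^2$, and from every other number $\pm\rho^mp^n$ with $m,n\ge0$. Moreover $\rho^2p^{18M}/4\ge k^{-\delta}$.
\end{itemize}

The algorithm keeps a list of \emph{known} edges between nodes of level at most $\ell$. At first these are the vertical edges. It divides the panel into $R$ batches of $\lfloor k/R\rfloor$ rows, and uses a new batch in each round $r=0,\dots,R-1$. A round has three steps.

\emph{Step 1: estimate old columns.} For each known edge leading down from a node $\nu$, consider the downward paths of at most $\ell$ known edges that begin with it and end at current nodes. For each endpoint $(x,0)$, let $w_x$ be the weight of such a path of largest absolute weight. Retain the $K$ endpoints with the largest $|w_x|$, or all of them if there are fewer. If $Z=\sum w_x^2\ge Z_0$, these paths form an \emph{arm} $A$ at $\nu$, whose value in row $i$ is
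\[
Y_A(i)=\sum_x c_x\sigma_{ix},\qquad c_x=w_x/Z .
\]
A \emph{probe} at $\nu$ is a pair of arms at $\nu$, one beginning with the vertical edge and one with a game edge. At a current node $(x,0)$, the probe consists of two copies of the trivial arm $Y(i)=\sigma_{ix}$. Every arm satisfies $\|c\|_2\le Z_0^{-1/2}$ and $\|c\|_1\le(K/Z_0)^{1/2}$.

\emph{Step 2: measure correlations.} Let $\hat G(A,B)$ be the average of $Y_A(i)Y_B(i)$ over the batch. Two probes at different players \emph{show} $g\in\cal V$ if $|\hat G(A,B)-g|\le k^{-\delta}$ for all four choices of one arm from each.

\emph{Step 3: add edges.} Look for probes at $\nu_0=(y,m)$ and $\nu_i=(x_i,n_i)$, $i=1,2,3$, belonging to four different players, such that
\begin{itemize}
\item each pair $\nu_0,\nu_i$ shows a value $\pm\rho p^{d_i}$;
\item each pair $\nu_i,\nu_j$ with $1\le i<j\le3$ shows a value $\pm\rho^2p^{d_{ij}}$;
\item the numbers $f_{ij}=(d_i+d_j-d_{ij})/2$ satisfy $f_{12}<f_{23}$.
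\end{itemize}
For every such configuration, add the game edge
\begin{equation}\label{edge}
(y,\ m+f_{12})\longrightarrow(x_1,\ n_1+d_1-f_{12}),
\end{equation}
provided both levels are integers in $[0,\ell]$. Its action is the sign shown by $\nu_0,\nu_1$.

At the end, the answer for $u$ is read from the known game edges leading into the nodes $(u,n)$.

\subsection{No false edges}

Let ${\cal B}(d)$ be the set of nodes within distance $d$ of $(u,0)$ in the true graph, ignoring directions. In the tree schedule, a newly reached node has at most three further neighbors besides those due to donations received while it is in use. Given the exploration so far, the length of that period is dominated by a sum of two independent unit exponentials. Thus $E|{\cal B}(d)|\le5^{d+1}$. For small $\kappa$, Lemma~\ref{tree} applies to ${\cal B}(D+2\ell)$, and we may assume that this ball is a tree. We write $x$ for the current node $(x,0)$.

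\begin{lemma}\label{noise}
With high probability the following holds in every round. If $A$ is an arm with endpoints in ${\cal B}(D-2\ell)$ and $B$ is any arm, with coefficients $c$ and $c'$, then
\[
\Big|\hat G(A,B)-\sum c_xc'_{x'}G(x,x')\Big|\le k^{-\delta},
\]
where the sum is over pairs at distance at most $2\ell$. If the endpoints of $B$ lie in ${\cal B}(D)$, the bound also holds for the sum over all pairs.
\end{lemma}

\begin{proof}
We first bound the values of the arms. Fix a row $i$ of the batch, and condition on everything except the unconsulted signs of that row. This fixes the actions, and also the arms, which come from earlier batches. By Lemma~\ref{small}, the consulted clusters contain at most $3T^2$ nodes, so they contribute at most $\sqrt3\,T\|c\|_2$ to $|Y(i)|$. The other clusters contribute a weighted sum of independent fair signs, with variance at most $T\|c\|_2^2$. There are polynomially many arms. By Hoeffding's inequality, with overwhelming probability all of them satisfy
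\begin{equation}\label{bound}
|Y(i)|\le3TZ_0^{-1/2}.
\end{equation}

Next let $\cal F$ contain all the randomness except the marks and signs of panel rows in ${\cal B}(D+\ell)$. The event that no lineage consulted by the panel enters this ball belongs to $\cal F$ and has high probability. On this event $\cal F$ determines the actions, and the panel rows are independent given $\cal F$. For $x\in{\cal B}(D-2\ell)$ and any $x'$ we claim that
\begin{equation}\label{mean}
E[\sigma_{ix}\sigma_{ix'}\mid{\cal F}]=G(x,x')\,1_{\{{\rm dist}(x,x')\le2\ell\}}+O\big((1-\lambda)^\ell\big).
\end{equation}
Here and below we use that, by Markov's inequality, an event of overwhelming probability also has overwhelming conditional probability, outside a negligible set.

Up to the stated error, the lineage of $x$ ends at a reset within $\ell$ steps. The sign there is fair given $\cal F$. So only the event that the two lineages meet contributes, and on it $\sigma_{ix}\sigma_{ix'}$ is the product of the actions up to the meeting point. If the distance is at most $2\ell$, the lineage of $x'$ stays in the ball up to the same error, and the contribution is $G(x,x')$. Otherwise, a meeting requires the lineage of $x'$ to survive $\ell$ steps inside the ball after first coming within $2\ell$ of $x$. This has probability at most $(1-\lambda)^\ell$, which proves Eq.~(\ref{mean}).

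The conditional mean of $Y_AY_B$, given $\cal F$ and the earlier batches, therefore differs from the sum in the lemma by $O(KZ_0^{-1}(1-\lambda)^\ell)$. This is at most $1/k$ for large $C_1$. The pairs at distance above $2\ell$ contribute no more than this to the full sum. Truncating the arms at the level (\ref{bound}) has a negligible effect on the means, since $|Y|$ is always polynomially bounded. By Hoeffding's inequality, the truncated batch average deviates from its mean by $k^{-\delta}/2$ with probability at most
\[
2\exp(-c\,k^{1-2\delta}Z_0^2/T^4)=2\exp(-c\,k^{2\delta}/T^4)
\]
for a constant $c>0$. As $k$ exceeds every power of $\log N$, a union bound over pairs of arms finishes the proof.
\end{proof}

Consider two probes at $\nu$ and $\nu'$ whose arms consist of true edges in ${\cal B}(D)$, and to which Lemma~\ref{noise} applies. Call an arm \emph{clean} if its first edge is not on the path between $\nu$ and $\nu'$. Trivial arms are clean, and every probe has a clean arm.

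\begin{lemma}\label{probe}
If these probes show $g$, then $G(\nu,\nu')=g$, and the path leaves neither end by the downward vertical edge. Conversely, if all four arms are clean and $G(\nu,\nu')\in\cal V$, the probes show $G(\nu,\nu')$.
\end{lemma}

\begin{proof}
For two clean arms we have $G(x,x')=w_x\,G(\nu,\nu')\,w'_{x'}$. Hence $\sum c_xc'_{x'}G(x,x')=G(\nu,\nu')$. This gives the converse and, by (S), the equality $G(\nu,\nu')=g$.

Suppose that the path leaves $\nu$ by the downward vertical edge. It is a trek, so it goes down all the way. Take the vertical arm at $\nu$ and a clean arm at $\nu'$. Then $G(x,x')=w_x\,g\,w'_{x'}/\omega^2$, where $\omega$ is the weight of the common part of the paths from $\nu$ to $x$ and to $x'$. Since $|\omega|\le p$, the sum $\sum c_xc'_{x'}G(x,x')$ is $g$ times a number at least $p^{-2}$. By (S), the probes cannot show $g$.
\end{proof}

If Lemma~\ref{probe} applies to all six pairs in Step 3, then the edge (\ref{edge}) is true. To see this, note that the path from $\nu_0$ to $\nu_i$ has exactly one game edge and $d_i$ vertical edges, by non-resonance. It therefore climbs some number $f_i\ge0$ of levels of $y$, crosses to $x_i$, and descends $d_i-f_i$ levels. In a tree this gives
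\[
d_{ij}=(d_i-f_i)+(d_j-f_j)+|f_i-f_j|,\qquad\text{that is,}\qquad f_{ij}=\min(f_i,f_j).
\]
Now $f_{12}<f_{23}$ implies $f_1=f_{12}<f_2$, so both levels in (\ref{edge}) are right. The trek from $\nu_2$ to $\nu_1$ is already descending when it crosses from $y$ to $x_1$, so $x_1$ is the donor. The action is the sign of $G(\nu_0,\nu_1)$.

Far from $u$ there may be cycles, and the algorithm may err there. Put $D_r=D-7r\ell$. We show by induction that \emph{after $r$ rounds, every known edge with an end in ${\cal B}(D_r)$ is true}.

Assume this for $r$. A probe at $\nu\in{\cal B}(D_r-5\ell)$ then has true arms, with endpoints in ${\cal B}(D_r-4\ell)$. Suppose that it shows a value together with a probe at $\nu'$. By Lemma~\ref{noise} and (S), each arm at $\nu'$ has an endpoint in ${\cal B}(D_r-2\ell)$. Following the path of that endpoint upwards, we meet only true edges. Hence $\nu'\in{\cal B}(D_r-\ell)$, and its arms are true as well. Lemma~\ref{probe} applies and gives ${\rm dist}(\nu,\nu')\le60M+2\le\ell$.

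If a new edge has an end in ${\cal B}(D_r-7\ell)$, then $\nu_0$ or $\nu_1$ lies in ${\cal B}(D_r-6\ell)$, because all levels are at most $\ell$. All four probes therefore lie in ${\cal B}(D_r-5\ell)$. Lemma~\ref{probe} applies to the six pairs, and the edge is true. This completes the induction.

\subsection{No missing games}

The algorithm need not find every recent game. We show that it finds enough of them to build heavy arms. We work in the tree schedule.

Let $\gamma'>\gamma$ be the constant with $e^{-\gamma't}=Z_0k^\delta$. The function $S(\theta)=\theta\psi'(\theta)-\psi(\theta)$ decreases strictly from $S(0)=1$, and $(\psi/\theta)'=S/\theta^2$. Let $\theta_*$ be the maximizer in Eq.~(\ref{gamma}). Then $S>0$ on $(0,\theta_*)$, and either $\theta_*=1$ or $S(\theta_*)=0$. In both cases $S(\theta_*)-\psi'(\theta_*)=-\gamma$. Choose $\theta<\theta_*$ with $S(\theta)-\psi'(\theta)>-\gamma'$.

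Consider downward paths that span a time $\Delta$ and have exactly $n_{\rm v}=\lceil p^{2\theta}\Delta\rceil$ vertical edges and $n_{\rm g}=\lceil\rho^{2\theta}\Delta\rceil$ game edges. Their squared weight is $W=p^{2n_{\rm v}}\rho^{2n_{\rm g}}$. By Eq.~(\ref{count}) their expected number is
\[
\Lambda=e^{-\Delta}\frac{\Delta^{n_{\rm v}+n_{\rm g}}}{n_{\rm v}!\,n_{\rm g}!}\le e^\Delta .
\]
As $\Delta\to\infty$, Stirling's formula gives $\Delta^{-1}\log\Lambda\to S(\theta)$, while $\Delta^{-1}\log W\to-\psi'(\theta)$. Fix $\Delta$ such that $\Lambda>1$ and $\Lambda W\ge e^{-\gamma'\Delta}$. It depends only on $q,\mu,\tau'$.

Take an own game received by some player at age $s\le t$, and let $n=\lfloor s/\Delta\rfloor$. Consider a downward path that begins with its game edge and ends at a current node. Call it \emph{selected} if it has no other edge older than $n\Delta$, and has $n_{\rm v}$ vertical and $n_{\rm g}$ game edges in each of the last $n$ intervals of length $\Delta$.

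With probability at least $e^{-\Delta}$, the donor does not donate between ages $s$ and $n\Delta$. The number $X$ of selected paths is then generation $n$ of a Galton--Watson process with mean $\Lambda$ and finite variance; otherwise $X=0$. The second moment method gives a constant $c_0>0$ with
\begin{equation}\label{gw}
E[X]\le\Lambda^n,\qquad P[X\ge\Lambda^n/2]\ge c_0 .
\end{equation}

Divide ages into windows $I_r=[rM,(r+1)M)$. We define ranks recursively, using only each player's own games and what lies beyond them.
\begin{itemize}
\item A player has rank at least $0$ if it makes between $1$ and $2M$ donations in each of $I_0,\dots,I_{R+1}$.
\item A received game is \emph{$r$-strong} if, on at least $\Lambda^n/4$ of its selected paths, all players other than its recipient have rank at least $r$.
\item For $0\le r<R$, a player of rank at least $r$ has rank at least $r+1$ if it receives two games in $I_{r+2}$ from donors of rank at least $r$ and, when $r\ge1$, an $r$-strong game in $I_{r-1}$.
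\end{itemize}
Counting also the game through which it is reached, a ranked player donates at most $3M$ times per window.

\begin{lemma}\label{rank}
A player has rank $R$ with probability $1-o(1/t)$.
\end{lemma}

\begin{proof}
By the Mecke formula for Poisson processes, conditioning on a given selected path has the following effect on a player after the first edge. It prescribes at most $2n_{\rm v}$ donations on an interval of length at most $2\Delta$, and it adds at most one received game. The rest remains Poisson. An added received game cannot lower a rank.

Let $\varepsilon_r$ be the supremum of the probability of not having rank at least $r$, with or without such conditioning. Poisson tail bounds give $\varepsilon_0\le e^{-cM}$ for some $c>0$. Suppose that $\varepsilon_r=o(1/t)$. A selected path contains $O(t)$ players, so the expected number of selected paths on which some player fails is $o(\Lambda^n)$. By Eq.~(\ref{gw}) and Markov's inequality, a game is $r$-strong with probability at least $c_0/2$.

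Different received games carry independent subtrees. The numbers of games of the two required kinds thus dominate Poisson variables of mean $c_0M/2$. Hence $\varepsilon_{r+1}\le\varepsilon_r+e^{-cM}$, possibly with a smaller $c$. Since $R$ is constant and $M=t/R$, the induction goes through.
\end{proof}

With high probability, then, $u$ and all recipients of its donations of age less than $t$ have rank $R$. Fix games and paths that certify these ranks recursively. The recursion has depth at most $R$, and each stage moves a distance $O(\ell)$. For large $C_2$, all nodes of level at most $\ell$ of the players involved lie in ${\cal B}(D_R-5\ell)$. There the true graph agrees with the tree, and all arms are true. For large $C_1$, all levels and path lengths used below are at most $\ell$.

We show by induction on $r$ that \emph{a game in $I_r$ between two players of certified rank at least $r+1$ is known after round $r$}. Let $x_1$ be the donor and $y$ the recipient. Let $x_2,x_3$ be the two donors of rank at least $r$ from whom $y$ receives games in $I_{r+2}$. We need a probe for each of these four players. If $r\le3$, we take their current nodes.

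If $r\ge4$, each of them receives an $(r-1)$-strong game in $I_{r-2}$ and an $(r-3)$-strong game in $I_{r-4}$. By induction, the certifying paths of these games are already known. Take the node in use at the game in $I_{r-2}$. That game starts one family of paths from the node. The game in $I_{r-4}$ gives a second family, after at least one and at most $9M$ vertical edges. In each family, $\lceil\Lambda^n/4\rceil\le K$ paths have total squared weight at least
\[
\tfrac14\rho^2p^{18M}(\Lambda W)^n\ \ge\ k^{-\delta}e^{-\gamma't}=Z_0 .
\]
So both edges carry arms, and the node has a probe.

The six paths between the four probes are treks through $y$, with at most $60M$ vertical edges each. All arms are clean: they are either trivial, or the paths leave the probes upwards, because each player donates in $I_{r-1}$. By Lemma~\ref{probe} the six values are shown. Since $y$ donates in $I_{r+1}$, we have $f_1<\min(f_2,f_3)$. Step 3 therefore adds the edge, which completes the induction.

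With high probability, the last $\lfloor\tau L\rfloor$ donations of $u$ have age less than $t=\tau'L$. They are all found, and no false edge leads into a node of $u$. This proves Theorem~\ref{main}(a). Taking $\tau=1/2$ and $k=\lfloor N^\kappa\rfloor$ gives Theorem~\ref{whole}(a).

\subsection{Beyond the horizon}

Consider the $j$-th last donation of $u$, where $j\to\infty$ and $j=O(\log N)$. With high probability its age is $s=(1+o(1))j$. Let $v$ be its recipient, $z$ the recipient's node and $\nu$ the node that it creates.

To \emph{cut} row $i$ means that, in this one game, $i$ uses a fresh fair sign in place of $\sigma_{iv}$. This applies to the assessment and, if $i=u$, to the action. Let $P_0$ be the law in which all rows are cut, and $P_1$ the law in which only the rows outside the panel are cut. Let $\cal S$ be the event that a given estimator names $v$. Under $P_0$ the snapshot does not depend on $v$, so
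\[
P_0[{\cal S}]\le1/(N-1).
\]

The recipient may influence later actions, and we deal with this first. Let $J$ consist of $u$ and all players who consult a lineage passing through $\nu$. The gaps between donations of $u$ are independent exponentials. Seen from our game, the subsequent schedule is therefore an ordinary one, stopped just before the $j$-th further donation of $u$. Equation~(\ref{decay}) applies to the nodes whose lineages pass through $\nu$. Each player donates to any given other player at rate $1/(N-1)$, so
\[
E|J|\le1+\frac{N}{(N-1)\lambda}=O(1).
\]
Given the uncut process, the fresh signs agree with the true values in all rows of $J$ with probability $2^{-|J|}$. In that case cutting changes no action, and so changes only entries whose lineages pass through $\nu$. Let $\cal D$ be the event that the snapshot has such an entry. For every $n$ we obtain
\begin{align}
P[{\cal S}]&\le O(1/n)+2^nP_1[{\cal S}],\label{cut1}\\
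P[{\cal S}]&\le O(1/n)+2^nP_0[{\cal S}]+P[{\cal D}].\label{cut2}
\end{align}

By Eq.~(\ref{decay}), $P[{\cal D}]\le Ne^{-\lambda(1-o(1))j}+o(1)$. Letting $N$ and then $n$ tend to infinity in Eq.~(\ref{cut2}) proves Theorem~\ref{whole}(b).

If $q=1$, lineages use only game edges. Let $n'$ be the number of nodes in use that descend from $\nu$ by game edges alone. It starts at $1$ and moves up and down at the same rate $n'(N-n')/(N-1)$. This rate is at least $1$ for $0<n'<N$. So $n'$ reaches $0$ within time $j/2$ with high probability. Again $P[{\cal D}]\to0$, which proves Theorem~\ref{whole}(c).

For Theorem~\ref{main}(b), let $j=\lceil\tau L\rceil$ with $\tau>1$. By Eq.~(\ref{cut1}) it suffices to show that $P_1[{\cal S}]-P_0[{\cal S}]\to0$.

Replace the edge $z\to\nu$ by $z'\to\nu$, where $z'$ is a new parentless node carrying the fresh sign. Consider all treks from $z$ or $z'$ that use only edges of age at most $2s$. The nodes on them that were created at age at most $2s$ are \emph{inner}. The older nodes on them are \emph{top} nodes. Parents of inner nodes that are not on these treks are \emph{side} nodes. Every child of an inner node is inner.

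In a given row, the \emph{outer cluster} of a top or side node is its cluster after the inner nodes have been deleted. A side node is \emph{exposed} in that row if its outer cluster contains a current node.

By Eq.~(\ref{count}), with high probability the treks contain $e^{O(j)}$ nodes. By Lemma~\ref{small}, exploring them and the outer clusters in all panel rows opens at most $kTe^{O(j)}$ players. So Lemma~\ref{tree} applies for small $\kappa$. We may assume that the explored graph is a tree, that the outer clusters in each panel row end at distinct resets, and that the panel consults neither these resets nor any inner node.

Condition on all the randomness except the following variables of the panel rows: the marks and signs of inner nodes, the fresh signs, and the signs at these resets. The actions are now fixed, and are the same under $P_0$ and $P_1$. The panel rows are independent. In each of them, reveal the values of the current nodes on the treks, the top nodes and the exposed side nodes. These determine that row of the snapshot.

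Under $P_0$, the top nodes, the side nodes and $z'$ have independent fair values. The structure consists of two independent trees, one containing $z$ and the other $z'$. Let $h_z$ and $h_{z'}$ be the conditional means of the values at $z$ and $z'$, given the revealed values. The law of a row under $P_1$ is its law under $P_0$ conditioned on equal values at $z$ and $z'$. The likelihood ratio of the revealed values is therefore $1+h_zh_{z'}$, and their $\chi^2$-divergence is
\begin{equation}\label{chi}
E[h_z^2]\,E[h_{z'}^2].
\end{equation}

We claim that
\begin{equation}\label{info}
E[h_z^2]\le\sum_oG(z,o)^2\lambda^{-e(o)},
\end{equation}
and likewise for $z'$. Here $o$ runs over the current and top nodes on the treks, and $e(o)$ counts the exposed side nodes that are parents of nodes on the trek to $o$.

This follows by induction on the tree rooted at $z$. At a revealed node we use $h^2\le1$. At any other node, the data beyond its parents and the data beyond each of its children are independent given its value. Their laws are symmetric under reversing all values. Three rules then give the induction step.

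(i) Two such sets of data, with conditional means $h_1$ and $h_2$, combine to $h=(h_1+h_2)/(1+h_1h_2)$. Their joint law has density $1+h_1h_2$ with respect to the product law, whose expectation we write $E_\otimes$. Symmetry gives the known subadditivity (see \cite{Abbe19})
\[
E[h^2]=E_\otimes\frac{(h_1+h_2)^2}{1+h_1h_2}
=E_\otimes\frac{h_1^2+h_2^2-2h_1^2h_2^2}{1-h_1^2h_2^2}\le E[h_1^2]+E[h_2^2].
\]

(ii) The data beyond the two parents give $h=ph_1+a\rho h_2$, where $h_1$ and $h_2$ are the conditional means of the parents. These are independent and centered, so $E[h^2]=p^2E[h_1^2]+\rho^2E[h_2^2]$.

(iii) Let a child be attached with weight $w$, and let $h_1$ be its conditional mean given the data below it. Its other parent is a side node, attached with weight $w'$. If that node is not exposed, then $h=wh_1$. If it is exposed and has value $\xi$, then $h=wh_1/(1+w'\xi h_1)$, and the data have density $1+w'\xi h_1\ge\lambda$ with respect to the product law. In that case $E[h^2]\le w^2E[h_1^2]/\lambda$. This proves Eq.~(\ref{info}).

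It remains to average over the tree schedule. Given the schedule, the side nodes are exposed independently, with probabilities that we denote by $\zeta$. The mean of (\ref{chi}) given the schedule is therefore at most $Q_zQ_{z'}$, where
\[
Q_z=\sum_oG(z,o)^2\prod(1+\zeta/\lambda)
\]
and the product is over the side nodes adjoining the trek to $o$.

Let our game have a prescribed age $s$. Given a trek, its side nodes carry independent subtrees. By Eq.~(\ref{treks}), a side node attached at age $s'$ has $E[\zeta]\le e^{-\lambda s'}/\lambda$. We raise $Q_z$ to the power $\theta_*\le1$, using $(\sum x_i)^{\theta_*}\le\sum x_i^{\theta_*}$ and $(1+\zeta/\lambda)^{\theta_*}\le1+\zeta/\lambda$. Note that $p^{2\theta_*}+\rho^{2\theta_*}=1-\theta_*\gamma$. As in Eq.~(\ref{count}), the paths descending from age $s'$ to the present contribute on average at most
\[
\exp\int_0^{s'}\Big[(1-\theta_*\gamma)\big(1+\lambda^{-2}e^{-\lambda x}\big)-1\Big]dx\ \le\ e^{1/\lambda^3}e^{-\theta_*\gamma s'}.
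\]
Upward paths spanning a time $s'$ have no side nodes and contribute $e^{-\theta_*\gamma s'}$. In particular, the top nodes contribute $e^{-\theta_*\gamma s}$. Integrating over the turning point, as in Eq.~(\ref{treks}), we find
\[
E[Q_z^{\theta_*}]+E[Q_{z'}^{\theta_*}]=O(e^{-\theta_*\gamma s}).
\]

Choose $\eta\in(0,1)$ with $(1-\eta)^2\tau>1$. By Markov's inequality, $\max(Q_z,Q_{z'})$ exceeds $e^{-(1-\eta)\gamma s}$ with probability $O(e^{-\eta\theta_*\gamma s})$. Integrating over $s$ shows that, with high probability, this happens for no donation of $u$ with age in $[(1-\eta)j,2j]$. In particular it does not happen for the $j$-th last one. The sum of (\ref{chi}) over the panel then has conditional mean at most
\[
k\,e^{-2(1-\eta)^2\gamma j}\le k^{1-(1-\eta)^2\tau}\longrightarrow0 .
\]
Relative entropy is at most the $\chi^2$-divergence, and it adds over independent rows. By Pinsker's inequality, the conditional total variation distance between the two laws of the snapshot tends to $0$ in probability. Hence $P_1[{\cal S}]-P_0[{\cal S}]\to0$, and Theorem~\ref{main}(b) is proved.

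\section{Discussion}

We found that the collapse of stern-judging does not erase the recent past. For non-resonant parameters, a vanishing fraction of the rows reveals the recent recipients and actions of all but $o(N)$ players. This does not restore cooperation, because a donor uses one entry of the matrix, whereas the record is spread over many rows and columns.

Why should missed games lengthen the memory? If everybody observes a donation, the donor's old column is overwritten in every row. It survives only through copies, and these soon die out. If some players miss the donation, they preserve a sample of the old column. The population then holds opinions of many different ages, and the analyst can separate them.

The dependence on $q$ is not monotone. At $\mu=0$, the inequalities $-\log p>q$ and $-\log q>p$ give $\psi'(1)>\psi(1)$. So for fixed $q$ and small $\mu$ the maximum in Eq.~(\ref{gamma}) is at $\theta=1$, and
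\[
\gamma=1-(1-q)^2-q^2(1-2\mu)^2\longrightarrow2q(1-q)\qquad(\mu\to0).
\]
In this limit the memory is shortest when half of the games are observed. For $q=0.99$ and $\mu=0.01$ we get $\gamma\approx0.059$ and $L\approx8.5\log k$. Our results are asymptotic, however, and say nothing quantitative about a population of $100$ players.

Three cases remain open. For the whole matrix we have determined the order of the horizon but not its constant, since cycles of games can no longer be ignored. For resonant parameters, a chain of games can imitate a single game, and our test for an edge does not apply. Finally, for $\mu=0$ there are no resets, and our estimates on clusters fail. It would also be interesting to know whether milder rules such as standing, whose images are more informative one by one, keep a longer or a shorter record.

\begin{thebibliography}{99}
\bibitem{Kandori92} M. Kandori, Social norms and community enforcement, Rev. Econ. Stud. 59 (1992) 63--80.
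\bibitem{Pacheco06} J.M. Pacheco, F.C. Santos, F.A.C.C. Chalub, Stern-judging: a simple, successful norm which promotes cooperation under indirect reciprocity, PLoS Comput. Biol. 2 (2006) e178.
\bibitem{Ohtsuki06} H. Ohtsuki, Y. Iwasa, The leading eight: social norms that can maintain cooperation by indirect reciprocity, J. Theor. Biol. 239 (2006) 435--444.
\bibitem{Uchida10} S. Uchida, Effect of private information on indirect reciprocity, Phys. Rev. E 82 (2010) 036111.
\bibitem{Uchida13} S. Uchida, T. Sasaki, Effect of assessment error and private information on stern-judging in indirect reciprocity, arXiv:1308.3025 (2013).
\bibitem{Hilbe18} C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, M.A. Nowak, Indirect reciprocity with private, noisy, and incomplete information, Proc. Natl. Acad. Sci. USA 115 (2018) 12241--12246.
\bibitem{Fujimoto22} Y. Fujimoto, H. Ohtsuki, Reputation structure in indirect reciprocity under noisy and private assessment, Sci. Rep. 12 (2022) 10500.
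\bibitem{Murase24} Y. Murase, C. Hilbe, Indirect reciprocity under opinion synchronization, arXiv:2409.05551 (2024).
\bibitem{Oishi13} K. Oishi, T. Shimada, N. Ito, Group formation through indirect reciprocity, Phys. Rev. E 87 (2013) 030801.
\bibitem{Bae24} M. Bae, T. Shimada, S.K. Baek, Exact cluster dynamics of indirect reciprocity in complete graphs, arXiv:2404.15664 (2024).
\bibitem{Thatte08} B.D. Thatte, M. Steel, Reconstructing pedigrees: a stochastic perspective, arXiv:0706.2516 (2007).
\bibitem{Kim20} Y. Kim, E. Mossel, G. Ramnarayan, P. Turner, Efficient reconstruction of stochastic pedigrees, arXiv:2005.03810 (2020).
\bibitem{Granovsky95} B.L. Granovsky, N. Madras, The noisy voter model, Stochastic Process. Appl. 55 (1995) 23--43.
\bibitem{EKPS00} W. Evans, C. Kenyon, Y. Peres, L.J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10 (2000) 410--433.
\bibitem{Mossel04} E. Mossel, Phase transitions in phylogeny, Trans. Amer. Math. Soc. 356 (2004) 2379--2404.
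\bibitem{Roch10} S. Roch, Toward extracting all phylogenetic information from matrices of evolutionary distances, Science 327 (2010) 1376--1379.
\bibitem{Derrida88} B. Derrida, H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, J. Stat. Phys. 51 (1988) 817--840.
\bibitem{Abbe19} E. Abbe, E. Boix-Adser\`a, Subadditivity beyond trees and the chi-squared mutual information, Proc. IEEE Int. Symp. Inf. Theory (2019).
\end{thebibliography}

\end{document}
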